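# ON WELLPOSEDNESS IN SEMI-INFINITE PROGRAMMING: A PROOF BY RAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gustafson [6, Theorem 2] showed that the value of a linear semi-infinite program depends continuously on the data, and that its optimal solution does so when it is unique. He assumes a compact index set, continuous coefficients, Slater's condition, and a cost vector which is a positive combination of a basis of constraint vectors. We give a short, self-contained proof of the full theorem. One substitution turns all nearby programs into minimizations over the same compact set, so that solvability and continuity follow from a single formula.

## 1. Notations and preliminaries

The following objects are used throughout:

- $S$, a nonempty compact subset of $\mathbb R^k$;
- $a=(a_1,\dots,a_n):S\to\mathbb R^n$ and $b:S\to\mathbb R$, continuous functions;
- $c$, a vector in $\mathbb R^n$;
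- $\Sigma$, the Euclidean unit sphere of $\mathbb R^n$.

Each triple $u=(a,b,c)$ determines a semi-infinite program (SIP).

**Program $(P_u)$.** Find the infimum $v(u)$ of

$$c^Ty \tag{1a}$$

among the $y\in\mathbb R^n$ for which

$$a(s)^Ty\ge b(s),\qquad s\in S. \tag{1b}$$

A vector satisfying (1b) is called *feasible*, and (1a) is its *cost*. //

**Definition 1.** The *dataspace* $U$ consists of all such triples $u$, with the norm

$$\|u\|=\max\bigl(\|a_1\|_\infty,\dots,\|a_n\|_\infty,\|b\|_\infty,|c_1|,\dots,|c_n|\bigr).\qquad //$$

With this norm the map $(u,s)\mapsto(a(s),b(s),c)$ is continuous on $U\times S$.

**Definition 2.** We call $z\in\mathbb R^n$ a *Slater vector* for $u$ if

$$\min_{s\in S}\,\bigl(a(s)^Tz-b(s)\bigr)>0.$$

*Slater's condition* is the existence of such a vector. //

Our only tool is the following fact from elementary analysis.

**Lemma 1.** Let $X$ and $K$ be metric spaces, with $K$ compact and nonempty, and let $f:X\times K\to\mathbb R$ be continuous. Then $\min_{w\in K}f(x,w)$ and $\max_{w\in K}f(x,w)$ are continuous in $x$.

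*Proof.* If $x_j\to x$, then $f$ is uniformly continuous on the compact set $\{x,x_1,x_2,\dots\}\times K$. Hence $f(x_j,\cdot)\to f(x,\cdot)$ uniformly, and the extreme values converge. //

The result to be proved is Theorem 2 of [6]. The proof there combines an existence theorem quoted from a textbook, a bound on optimal solutions made uniform in the data, and a perturbation estimate for the value. For related results on finite linear programs see [7] and [9]. Arbitrary index sets are treated in [2], and explicit Lipschitz constants are given in [3].

The shortest earlier route known to us is the standard one through Berge's maximum theorem [1]. It has four steps:

1. The sublevel sets are bounded uniformly in the data, by normalizing an unbounded sequence.
2. Limits of feasible vectors of perturbed programs are shown to be feasible.
3. Each feasible vector is approximated by feasible vectors of the perturbed programs, by moving it towards a Slater vector.
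4. The maximum theorem for varying feasible sets, or its two semicontinuity arguments, is applied.

Below, one identity replaces these four steps, and no varying set is ever passed to a limit. We retain two short arguments from the earlier proofs: the sign argument which excludes a feasible ray of nonincreasing cost, needed only for the unperturbed data, and the concluding subsequence argument for the solution.

The ingredients of the substitution are known. The function (3) is the Minkowski gauge of a sublevel set. Renegar [8, Theorem 2.3] reformulates a conic program by radial projection from a strictly feasible point. Grimmer [5] develops this into a duality, in which feasible points are recovered by dividing by the maximum of an objective term and a gauge. Both are concerned with algorithms for a given problem. Writing a varying convex set as the image of a fixed set is also a classical idea, see [4]. Our contribution is to use these ideas, with a compact parameter set independent of the data, to prove Gustafson's theorem. We know of no earlier proof of it along these lines.

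## 2. Wellposedness of the SIP

An example taken from [6] indicates why one should look along rays.

**Example 1.** Let $S=[0,1]$, $a(s)=(1,s)^T$, $b(s)=-1/(1+s)$ and $c=(1,1+\epsilon)^T$. The origin is a Slater vector. The whole ray $y=r(1,-1)^T$, $r\ge0$, is feasible, with cost $-\epsilon r$. For $\epsilon=0$ the value is $-1/2$ and the cost is constant on the ray. For every $\epsilon>0$ the same ray gives the value $-\infty$. //

Assumption ii) below excludes such rays. Each ray from a Slater vector then either leaves the feasible set or has increasing cost, and we can write down exactly how far it needs to be followed.

**Theorem 1** (Gustafson). Let $S$ be compact and let $\bar u=(\bar a,\bar b,\bar c)\in U$ satisfy:

i) $\bar u$ has a Slater vector $z$;

ii) there are $s_1,\dots,s_n\in S$ with $\bar a(s_1),\dots,\bar a(s_n)$ linearly independent and

$$\bar c=\sum_{i=1}^n x_i\,\bar a(s_i),\qquad x_i>0,\quad i=1,\dots,n. \tag{2}$$

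Then $\bar u$ has an open neighbourhood $N\subset U$ with the following properties.

a) Every $(P_u)$ with $u\in N$ has an optimal solution, and $v$ is continuous on $N$.

b) Let $u_j\to u$ in $N$ and let $y_j$ be optimal for $(P_{u_j})$. If $(P_u)$ has a unique optimal solution $y$, then $y_j\to y$. In particular, if the optimal solution is unique throughout $N$, it is a continuous function of the data.

*Proof.* The data for which $z$ is a Slater vector form a set $V$, which is open by Lemma 1. For $u\in V$ and $d\in\Sigma$ put

$$g(u,d)=\max\left\{c^Td,\ \max_{s\in S}\frac{-a(s)^Td}{a(s)^Tz-b(s)}\right\}. \tag{3}$$

By Lemma 1, $g$ is continuous and the set

$$N=\{u\in V:\ \min_{d\in\Sigma}g(u,d)>0\}$$

is open. It contains $\bar u$. Indeed, $g(\bar u,d)\le0$ would give $\bar c^Td\le0$ and $\bar a(s_i)^Td\ge0$ for all $i$. By (2) every $\bar a(s_i)^Td$ would then vanish, forcing $d=0$.

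Let $u\in N$. Since $z$ is feasible, the additional constraint $c^Ty\le c^Tz+1$ changes neither the value nor the optimal solutions of $(P_u)$. Write $y=z+rd$ with $r\ge0$ and $d\in\Sigma$. The additional constraint and (1b) become

$$r\,c^Td\le1,\qquad -r\,a(s)^Td\le a(s)^Tz-b(s),\quad s\in S,$$

that is, $r\,g(u,d)\le1$. The vectors which satisfy them are therefore exactly

$$p(u,w)=z+\frac{t\,d}{g(u,d)},\qquad w=(t,d)\in K:=[0,1]\times\Sigma. \tag{4a}$$

Consequently

$$v(u)=\min_{w\in K}\,c^Tp(u,w). \tag{4b}$$

Here $p$ is continuous, and $K$ is compact and independent of $u$. So the minimum is attained, and Lemma 1 gives a).

For b), write $y_j=p(u_j,w_j)$ with $w_j\in K$. Every subsequence has a further subsequence along which $w_j$ tends to some $w\in K$. Along it $y_j\to p(u,w)$. This limit is feasible for $(P_u)$ and has cost $\lim v(u_j)=v(u)$, so it equals $y$. Hence $y_j\to y$. //

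The same formula yields two refinements of a kind known from [2] and [3]. The first shows that ii) may be replaced by the requirement that the optimal set of $(P_{\bar u})$ be nonempty and bounded.

**Corollary 1.** Fix $z\in\mathbb R^n$ and define $V$, $g$ and $N$ as above.

a) $N$ consists exactly of those $u\in V$ whose optimal set is nonempty and bounded. Both conclusions of Theorem 1 hold on $N$.

b) $v$ is locally Lipschitz on $N$.

*Proof.* Assumption ii) served only to show that $\bar u\in N$, so the conclusions of Theorem 1 hold on $N$. For $u\in N$ the optimal set is nonempty and lies in the compact set $p(u,K)$. For $u\in V\setminus N$ there is $d\in\Sigma$ with $c^Td\le0$ and $a(s)^Td\ge0$ on $S$. If $y$ is then optimal, so is $y+rd$ for every $r\ge0$. Thus the optimal set is empty or unbounded, which proves a).

On a sufficiently small ball about a point of $N$, the data are bounded and the denominators in (3) and (4a) are bounded away from zero, uniformly in $s$ and $d$. The quotients in (3) are therefore Lipschitz in $u$ with a common constant. Maxima and minima preserve a common Lipschitz constant. Hence $g(u,d)$, and then $c^Tp(u,w)$, are Lipschitz in $u$ uniformly in $d$ and $w$. Now (4b) gives b). //

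## 3. Approximation on grids

Section 3 of [6] applies the theorem to the linear programs obtained when $S$ is replaced by a finite grid. This application also follows from (4), since only the range of the inner maximum in (3) changes. The grids need not be nested, and the linear programs need not have unique solutions.

**Corollary 2.** Let $\bar u$ satisfy the assumptions of Theorem 1. Let $T^1,T^2,\dots$ be nonempty finite subsets of $S$ with

$$\max_{s\in S}\ \min_{s'\in T^\ell}\|s-s'\|\to0. \tag{5}$$

Denote by $(P^\ell)$ the program $(P_{\bar u})$ with $T^\ell$ in place of $S$. For all large $\ell$ it has optimal solutions, and its value tends to $v(\bar u)$. If $(P_{\bar u})$ has a unique optimal solution, then any choice of optimal solutions $y^\ell$ of $(P^\ell)$ converges to it.

*Proof.* Define $g_\ell(d)$ by (3) with $u=\bar u$ and with $T^\ell$ in place of $S$. The quotient in (3) is uniformly continuous on $S\times\Sigma$, so (5) gives $g_\ell\to g(\bar u,\cdot)$ uniformly on $\Sigma$. The limit has a positive minimum. Thus $g_\ell>0$ for large $\ell$, and $p_\ell(t,d)=z+td/g_\ell(d)$ tends to $p(\bar u,\cdot)$ uniformly on $K$.

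Formula (4b), applied to the index set $T^\ell$, now gives solvability and convergence of the values. Write $y^\ell=p_\ell(w_\ell)$. Along any subsequence with $w_\ell\to w$, the vectors $y^\ell$ tend to $p(\bar u,w)$, which is feasible for $(P_{\bar u})$ and has cost $v(\bar u)$. The last assertion follows from uniqueness and the compactness of $K$. //
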